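\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\an}{\mathrm{an}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator*{\argmin}{argmin}

\title{\bf Minimax inference for edge weights in high-dimensional directed acyclic graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately an edge weight can be estimated in a Gaussian directed acyclic graph with equal error variances, when the ordering is unknown and the non-zero weights are not bounded from below. The answer is governed by the number of \emph{ancestors} of a node, and bounding the number of \emph{parents} does not improve it. If each of the $p$ nodes has fewer than $s$ ancestors, where $s$ lies between a constant and $p^{1-\varepsilon}$ and $p$ is at most polynomial in the sample size $n$, the minimax rate is $\min\{1,(s^2\log p/n)^{1/4}\}$. We construct finite-sample confidence intervals of this length. Without a bound on the ancestors, finding the direction of a single edge of constant weight requires order $p^2/\log^2p$ observations, even for well-conditioned graphs of maximum degree three. Order $p^2$ observations suffice for all well-conditioned graphs, in polynomial time.
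\end{abstract}

\section{Directed acyclic graphs with equal error variances}

\subsection{Introduction}

A Gaussian directed acyclic graph (DAG) on the nodes $\{1,\dots,p\}$ is given by the structural equations
\begin{equation}\label{sem}
X_j=\sum_{k=1}^p\beta^0_{k,j}X_k+\epsilon_j,\qquad j=1,\dots,p,
\end{equation}
with independent errors $\epsilon_j\sim\mathcal N(0,\omega_j^2)$. There is an edge $k\to j$ if $\beta^0_{k,j}\ne0$, and the edges form no directed cycle. We write $B_0=(\beta^0_{k,j})$ for the matrix of weights, $\beta_j^0$ for its $j$-th column and $\Sigma_0$ for the covariance matrix. The data are $n$ independent observations. They form the rows of an $n\times p$ matrix $X$, and $\hat\Sigma:=X^TX/n$.

Unless stated otherwise, all error variances are equal to an unknown $\omega_0^2$. Then $B_0$ is determined by $\Sigma_0$ \citep{pb,lb}, and it is natural to ask for confidence intervals for its entries. \citet{jg} propose to estimate the ordering of the variables by the $\ell_0$-penalized likelihood of \citet{gb}, and then to de-bias a nodewise Lasso. They assume that $p$ is at most of order $n/\log p$, and they impose an ``omega-min'' condition which makes the whole ordering recoverable. Their results for undirected graphs need no separation condition of this kind: sparsity and a bounded spectrum are enough. We study what can be achieved for DAGs on the same terms.

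The case $p=2$ shows a first difficulty. With unit error variances, the graphs $1\to2$ and $2\to1$ with weight $b$ have precision matrices
\[
\begin{pmatrix}1+b^2&-b\\-b&1\end{pmatrix}
\quad\text{and}\quad
\begin{pmatrix}1&-b\\-b&1+b^2\end{pmatrix}.
\]
The direction can therefore be found only if $b$ exceeds order $n^{-1/4}$. By analogy with sparse regression, one might expect that in a large sparse graph the weak edges remain undecided, while those above order $(\log p/n)^{1/4}$ can be oriented. This turns out to be false. The uncertainty about many weak edges can accumulate on one strong edge.

Most of the theory for this model concerns exact recovery of the graph when every non-zero weight is at least $\beta_{\min}$ in absolute value; see \citet{gh}, \citet{cdw}, \citet{gta} and \citet{shin}. With at most $d$ parents per node, order $\beta_{\min}^{-4}d\log(p/d)$ observations suffice to find an ordering, and order $\beta_{\min}^{-4}\log p$ are needed to find the graph \citep{dky}. Such bounds do not say how well a given weight can be estimated when other edges are weak. Another line of work accounts for the uncertainty about the graph. \citet{sd} obtain valid confidence sets for total effects by inverting tests over all orderings. For DAGs with unrestricted variances, \citet{robins} show that weak edges rule out uniform consistency. The closest lower bound we know of is due to \citet{zhao}, who finds a term of order $n^{-1/4}$ in the minimax length of confidence intervals in a four-variable model with unit variances. To our knowledge, the dependence of the minimax rate on the dimension has not been determined before.

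We denote the spectral norm by $\|\cdot\|$, the number of non-zero entries by $\|\cdot\|_0$, and let $\|\beta\|_{\Sigma_0}^2:=\beta^T\Sigma_0\beta$. The principal submatrix of $S$ indexed by a set $T$ is $S_T$, with $\det S_\emptyset:=1$.

\subsection{Minimax rates}

Let $\an(j)$ be the set of nodes $k\neq j$ from which a directed path leads to $j$, and let $s_j:=|\an(j)|+1$.

\begin{condition}[Bounded spectrum]\label{c:eig}
The eigenvalues of $\Sigma_0$ lie in $[1/L,L]$.
\end{condition}

\begin{condition}[Number of ancestors]\label{c:anc}
It holds that $s_j\le s$ for $j=1,\dots,p$.
\end{condition}

Condition \ref{c:anc} is void for $s=p$. Let $\mathcal G$ be the class of equal-variance models satisfying both conditions. Let $\mathcal G_2$ be the subclass in which $\omega_0=1$ and every node has at most two parents. For a class $\mathcal H$ we define the minimax error for a single weight by
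\[
\mathcal R(\mathcal H):=\inf\Big\{t>0:\ \inf_{\mathcal H}\PP\big(|\hat\beta-\beta^0_{1,2}|\le t\big)\ge0.9\ \text{ for some estimator }\hat\beta\Big\}.
\]
We further let
\[
r_n:=\Big(\frac{s^2\log(ep/s)}{n}\Big)^{1/4},\qquad
\underline r_n:=r_n\Big(\frac{\log(ep/s)}{\log(ep)}\Big)^{1/2}.
\]

\begin{theorem}[Minimax rate]\label{t:main}
Let $L>1$ and $A\ge1$. There exist positive constants $c_*$ and $s_0$, depending only on $L$ and $A$, such that for $s_0\le s\le p\le n^A$,
\[
\frac{c_*}{2}\min\{1,\underline r_n\}\le\mathcal R(\mathcal G_2)\le\mathcal R(\mathcal G)\le12L\min\{1,r_n\}.
\]
In particular, if also $s\le p^{1-\varepsilon}$ for a fixed $\varepsilon>0$, then
\[
\mathcal R(\mathcal G_2)\asymp\mathcal R(\mathcal G)\asymp\min\Big\{1,\Big(\frac{s^2\log p}{n}\Big)^{1/4}\Big\}.
\]
\end{theorem}

In the latter regime, uniformly consistent estimation is thus possible if and only if $s=o(\sqrt{n/\log p})$. The rest of this section treats the upper bound, and Section \ref{s:lower} treats the lower bound. All proofs are in Section \ref{s:proofs}.

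\subsection{Approximately ancestral sets}

We do not attempt to recover an ordering. For each node $j$ separately, we look for a set $T$ such that the regression of $X_j$ on the variables in $T$ has small bias. In this subsection the error variances may be unequal.

Call a set \emph{ancestral} if it contains the parents of all its elements. For $T\subseteq\{1,\dots,p\}$ and $j\notin T$, define
\[
F(T):=\log\det\Sigma_{0,T}-\sum_{k\in T}\log\omega_k^2,\qquad
G_j(T):=F(T)+F(T\cup\{j\}).
\]
For a symmetric matrix $S$, let $\beta_j(T;S)\in\R^p$ be equal to $S_T^{-1}(S_{k,j})_{k\in T}$ on $T$ and to zero elsewhere.

\begin{lemma}[Stability]\label{l:stab}
It holds that $F(T)\ge0$ for all $T$, with equality if $T$ is ancestral. Moreover, for all $j\notin T$,
\[
\|\beta_j(T;\Sigma_0)-\beta_j^0\|_{\Sigma_0}^2\le\omega_j^2\big(e^{G_j(T)}-1\big).
\]
\end{lemma}

The bound involves neither the dimension nor the spectrum, and it is an equality for $T=\emptyset$. Since $G_j(\an(j))=0$, every minimizer of $G_j$ yields $\beta_j^0$. The lemma is a quantitative counterpart of identification through conditional variances, as in \citet{gh} and \citet{cdw}.

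\subsection{Nodewise log-determinant estimator}

To estimate $G_j$ we use the criterion
\[
\Gamma_j(T;S,\omega):=\log\det S_T+\log\det S_{T\cup\{j\}}-(2|T|+1)\log\omega^2 .
\]
Given $s\in\{1,\dots,p\}$, let
\[
\hat\omega^2:=\min_{|T|=s}(\det\hat\Sigma_T)^{1/s},\qquad
\hat T_j:=\argmin_{T\not\ni j,\ |T|<s}\Gamma_j(T;\hat\Sigma,\hat\omega),\qquad
\hat\beta_j:=\beta_j(\hat T_j;\hat\Sigma).
\]
For a level $\alpha\in(0,1)$, put
\[
\delta:=\sqrt{\frac{s\,\{2s\log(ep/s)+\log(4/\alpha)\}}{n}}
\]
and
\[
\mathcal C_j:=\big\{\beta\in\R^p:\ \|\beta\|_0\le s,\ \|X(\beta-\hat\beta_j)\|_2^2/n\le60\,\hat\omega^2\delta\big\}.
\]
Our confidence interval $I_{k,j}$ is the smallest closed interval containing the $k$-th coordinates of all points of $\mathcal C_j$.

\begin{theorem}[Oracle bound and confidence intervals]\label{t:upper}
Suppose that the error variances are equal and $\delta\le1/50$. With probability at least $1-\alpha$, simultaneously for all $j$ with $s_j\le s$ and all $k$,
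\[
\|\hat\beta_j-\beta_j^0\|_{\Sigma_0}\le7\omega_0\sqrt\delta
\qquad\text{and}\qquad\beta^0_{k,j}\in I_{k,j}.
\]
If Condition \ref{c:eig} holds, then on the same event $\|\hat\beta_j-\beta^0_j\|_2\le7L\sqrt\delta$, and $I_{k,j}$ has length at most $18L\sqrt\delta$.
\end{theorem}

Coverage at node $j$ requires no condition on the weights, on the spectrum, or on the number of ancestors of other nodes. The choice $s=p$ covers every equal-variance DAG. In that case the intervals are $\hat\beta_{k,j}\pm\hat\omega\{60\,\delta\,(\hat\Sigma^{-1})_{kk}\}^{1/2}$, with $\delta\asymp p/\sqrt n$ for fixed $\alpha$.

\subsection{Computational view}

For positive definite $S$, the function $T\mapsto\log\det S_T$ is submodular by Koteljanskii's inequality \citep[Section 7.8]{hj}. Hence $\Gamma_j$ is submodular on the subsets of $\{1,\dots,p\}\setminus\{j\}$. A submodular function can be minimized with polynomially many evaluations and arithmetic operations \citep{sch}. For $s=p$ there is no constraint on $|T|$, so the estimator and the intervals can be computed in polynomial time.

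When $p\gg n$, submodularity is retained if we replace $\hat\Sigma$ by a positive definite pilot estimator $\tilde\Sigma$, and the constraint by a penalty. With $\tilde\omega^2:=(\det\tilde\Sigma)^{1/p}$, let
\[
\tilde T_j:=\argmin_{T\not\ni j}\big\{\Gamma_j(T;\tilde\Sigma,\tilde\omega)+4\lambda|T|\big\},\qquad
\tilde\beta_j:=\beta_j(\tilde T_j;\tilde\Sigma).
\]
This estimator adapts to $s_j$ and tolerates slightly unequal variances.

\begin{theorem}[Regime $p\gg n$, polynomial time]\label{t:pilot}
Let $\omega_0^2$ be the geometric mean of the error variances, and suppose that $|\log(\omega_k^2/\omega_0^2)|\le\eta$ for all $k$. Let $\lambda\ge\lambda_0+\eta$. On the set where $e^{-\lambda_0}\Sigma_0\preceq\tilde\Sigma\preceq e^{\lambda_0}\Sigma_0$, it holds for all $j$ with $\lambda s_j\le1/8$ that
\[
\|\tilde\beta_j-\beta_j^0\|_{\Sigma_0}\le5\omega_j\sqrt{\lambda s_j}.
\]
\end{theorem}

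Suppose for example that Condition \ref{c:eig} holds and that $\Sigma_0^{-1}$ has a bounded number of non-zero entries per column. The symmetrized nodewise scaled Lasso estimates $\Sigma_0^{-1}$ with spectral error $\mathcal O_P(\sqrt{\log p/n})$ \citep{sz}. Taking its inverse as $\tilde\Sigma$ gives the rate $(s_j^2\log p/n)^{1/4}$ under equal variances.

\section{Lower bounds}\label{s:lower}

\subsection{Edges that cannot be oriented}

\begin{theorem}[Indistinguishable orientations]\label{t:lower}
Let $L>1$ and $A\ge1$. There exist positive constants $c_*$ and $s_0$, depending only on $L$ and $A$, with the following property. If $s_0\le s\le p\le n^A$ and $0<b\le c_*\min\{1,\underline r_n\}$, there are finitely supported priors $\Pi^+$ and $\Pi^-$ on $\mathcal G_2$ such that
\begin{enumerate}
\item[(i)] $(\beta^0_{1,2},\beta^0_{2,1})$ equals $(b,0)$ under $\Pi^+$ and $(0,b)$ under $\Pi^-$;
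\item[(ii)] the two marginal laws of $X$ have total variation distance at most $1/s$.
\end{enumerate}
If $s=p$, every node of every graph in the two supports has at most three neighbours.
\end{theorem}

\begin{corollary}[Length of confidence intervals]\label{c:length}
Let $s_0\le s\le p\le n^A$ and $\alpha\le1/4$. Every interval that covers $\beta^0_{1,2}$ with probability at least $1-\alpha$ throughout $\mathcal G_2$ has expected length at least $c_*\min\{1,\underline r_n\}/4$ at some model in $\mathcal G_2$.
\end{corollary}

\begin{corollary}[Graphs of degree three]\label{c:three}
Let $L>1$ and take $c_*,s_0$ for $A=1$. Suppose that $p\ge s_0$, $0<b\le c_*$ and
\[
n\le\frac{c_*^4\,p^2}{b^4\log^2(ep)}.
\]
Consider the DAGs with unit error variances and maximum degree three that satisfy Condition \ref{c:eig}. On this class, every test of $\beta^0_{1,2}=b$ against $\beta^0_{2,1}=b$ has worst-case error probabilities that sum to at least $1-1/p$.
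\end{corollary}

Conversely, by Theorem \ref{t:upper} with $s=p$, order $p^2/b^4$ observations suffice for this test, without any bound on the degree.

\subsection{Construction of the graphs}\label{s:constr}

The idea is to place the edge between nodes $1$ and $2$ on a system of feedback loops which can be reversed without changing the precision matrix. We then cut every loop, so that the graph becomes acyclic. Whether a loop is cut depends on the parity of several bits, each of which is only weakly visible in the data.

It is known that directed cycles can be reversed if the weights and error variances may change \citep{lacerda}. Here the variances have to remain equal, and many weak loops have to merge into one strong edge. We also use two classical devices: a branching program of width two for parity, and a signal hidden at a random location \citep{is}.

The parameters are positive integers $m,K,N$ and a weight $b\in(0,1/16]$. Define the weak weight $w\in(0,b]$ by $(1-w^2)^m=1-b^2$, and let
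\[
\rho:=\sqrt{1-w^2},\qquad b_i:=\sqrt{1-\rho^{2i}},\qquad a_i:=b_{i-1}/\rho .
\]
Then $b_0=0$, $b_m=b$, $b_i^2=\rho^2b_{i-1}^2+w^2$, and
\begin{equation}\label{mw}
mw^2\le-\log(1-b^2)\le2b^2.
\end{equation}

\subsubsection*{Switches and locks}

A \emph{switch} has two inlets $u_0,u_1$ and two outlets $v_0,v_1$. Each pair $(u_\mu,v_\nu)$ is joined by $N$ \emph{lanes}. A lane has two nodes $y,z$ of its own and is in one of two states,
\[
\text{active: }\ u_\mu\to y\to z\to v_\nu,\qquad\qquad
\text{idle: }\ u_\mu\to y\to z\leftarrow v_\nu .
\]
All these edges have weight $w$. A \emph{setting} of the switch consists of a bit $\sigma\in\{0,1\}$ and, for $\mu=0,1$, the choice of one active lane from $u_\mu$ to $v_{\mu\oplus\sigma}$. Here $\oplus$ is addition modulo two. All other lanes are idle.

A \emph{lock} is a sequence of $K$ switches. For $\nu=0,1$, an edge of weight $w$ leads from the outlet $v_\nu$ of each switch to the inlet $u_\nu$ of the next. The \emph{entrance} of the lock is the inlet $u_0$ of the first switch, and its \emph{exit} is the outlet $v_0$ of the last.

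A directed path that enters an idle lane cannot leave it. Without its idle lanes, a lock consists of two disjoint directed paths. Hence a directed path leads from the entrance to the exit if and only if the sum of the $K$ bits is even, and this path is then unique. We call the lock \emph{open} in this case and \emph{closed} otherwise.

\subsubsection*{The two halves}

A \emph{half} consists of $m$ locks, with exits $t_1,\dots,t_m$, and of further nodes $c_i,g_i,h_i$, $i=1,\dots,m$. The node $c_m$ is its \emph{root}. A half has two modes. In both, edges of weight zero are omitted.

In the \emph{emitting} mode, an edge of weight $w$ leads from $h_i$ to the entrance of the $i$-th lock, and there are edges
\[
c_i\xrightarrow{\ \rho^2a_i\ }g_i,\qquad
c_i\xrightarrow{\ w\ }h_i,\qquad
g_i\xrightarrow{\ -wa_i\ }h_i,\qquad
g_i\xrightarrow{\ b_{i-1}\ }c_{i-1}.
\]

The \emph{absorbing} mode is defined only when all $m$ locks are open. For each $i$, we reverse all edges on the directed path from $h_i$ to $t_i$, keeping their weights, and we replace the four edges above by
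\[
g_i\xrightarrow{\ a_i\ }c_i,\qquad
h_i\xrightarrow{\ w\ }c_i,\qquad
c_{i-1}\xrightarrow{\ b_{i-1}\ }g_i .
\]

A half is acyclic in either mode. Within the half, the root has no parent in the emitting mode, and the exits have no parents in the absorbing mode.

\subsubsection*{The two priors}

Take a left half with root $1$ and exits $t_i$, and a right half with root $2$ and exits $t_i'$. Any remaining nodes are isolated. Given the settings of all switches, we define two weight matrices.
\begin{itemize}
\item In $B^+$, the left half is absorbing and the right half is emitting. We add the edge $1\to2$ with weight $b$ and the edges $t_i'\to t_i$ with weight $w$.
\item In $B^-$, the left half is emitting and the right half is absorbing. We add the edge $2\to1$ with weight $b$ and the edges $t_i\to t_i'$ with weight $w$.
\end{itemize}
A directed cycle would have to cross a lock of the emitting half from its entrance to its exit. So the graph is acyclic if all these locks are closed.

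The prior $\Pi^\pm$ is the law of $B^\pm$ when the locks are set independently: uniformly among the open settings in the absorbing half, and uniformly among the closed settings in the emitting half. All error variances are one.

\subsection{Discussion}

The graphs in Corollary \ref{c:three} have precision matrices with a bounded number of non-zero entries per column. These matrices can be estimated consistently in spectral norm once $n/\log p\to\infty$. The nearly quadratic sample size is thus caused by the passage from the precision matrix to the edge weights.

Two fixed graphs would not give this bound. Suppose that two models with unit error variances satisfy Condition \ref{c:eig}, and that their covariance matrices are within order $n^{-1/2}$ in Frobenius norm. Their principal log-determinants then differ by $\mathcal O(\sqrt{p/n})$. By Lemma \ref{l:stab}, their weights differ by only $\mathcal O((p/n)^{1/4})$.

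\begin{remark}
The omega-min condition of \citet{jg} asks that every wrong ordering changes the residual variances by a fixed amount, in mean square over the $p$ nodes. Under Condition \ref{c:eig}, this cannot hold with a fixed constant as $p$ grows, unless the graph is empty. Indeed, choose an edge $k\to j$ which is the only directed path from $k$ to $j$, and a causal ordering in which $j$ directly follows $k$. Exchanging $k$ and $j$ changes exactly two residual variances, so the mean square change is positive and at most $2L^2/p$. Corollary \ref{c:three} shows that the condition cannot simply be dropped either: for $p\asymp n/\log n$, no estimator of an edge weight is uniformly consistent.
\end{remark}

\section{Conclusion}

For undirected Gaussian graphs, a small degree permits inference in very high dimensions. For DAGs identified by equal error variances, it does not. Without a minimal signal condition, the relevant measure of sparsity is the number of ancestors. We have found the exact order of the minimax error, and of the length of uniformly valid confidence intervals, for $s_0\le s\le p^{1-\varepsilon}$ and polynomially large $p$.

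For $s=p$, our two bounds on the error differ by a factor $\sqrt{\log p}$, and we do not know the exact order. We have also not shown that the rate can be attained in polynomial time for $s<p$ when the precision matrix is not sparse. The constants have not been optimized, and $s_0$ is large. Finally, all lower bounds concern the worst case and do not exclude shorter intervals at particular graphs.

\section{Proofs}\label{s:proofs}

\subsection{Proofs for the upper bounds}

\begin{proof}[Proof of Lemma \ref{l:stab}]
In this proof, $X_k$ and $\epsilon_k$ are the random variables in \eqref{sem}. Let $Z_k:=\epsilon_k/\omega_k$. In a causal ordering, the matrix $(\mathrm{cov}(X_k,Z_l))_{k,l}$ is triangular with diagonal entries $\omega_k$. Therefore
\[
\det\mathrm{cov}(X_T,Z_T)=\prod_{k\in T}\omega_k\qquad\text{for every }T.
\]
Let $V_T$ be the Gram--Schmidt orthonormalization of $X_T$. The triangular map taking $X_T$ to $V_T$ has determinant $(\det\Sigma_{0,T})^{-1/2}$, so
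\begin{equation}\label{cross}
\det\mathrm{cov}(V_T,Z_T)=e^{-F(T)/2}.
\end{equation}
The cross-covariance matrix of two orthonormal systems has spectral norm at most one. Hence $F(T)\ge0$. If $T$ is ancestral, then $X_T$ and $Z_T$ span the same space. The matrix in \eqref{cross} is then orthogonal, and $F(T)=0$.

Now let $T^+:=T\cup\{j\}$, with $j$ listed last, and write $f:=F(T)$ and $f^+:=F(T^+)$. Let $R$ be the residual of the population regression of $X_j$ on $X_T$. Its variance is $\det\Sigma_{0,T^+}/\det\Sigma_{0,T}$, so
\begin{equation}\label{resvar}
\mathrm{var}(R)=\omega_j^2\tau^2,\qquad\tau:=e^{(f^+-f)/2}.
\end{equation}
The vector $V_{T^+}$ consists of $V_T$ followed by $R/(\omega_j\tau)$. Put $M:=\mathrm{cov}(V_{T^+},Z_{T^+})$. By \eqref{cross} and Cramer's rule,
\[
(M^{-1})_{jj}=\det M_T/\det M=\tau .
\]
The singular values of $M$ are at most one and have product $e^{-f^+/2}$. Thus they all lie in $[e^{-f^+/2},1]$, and the singular value decomposition gives $\|M^{-1}-M^T\|\le e^{f^+/2}-e^{-f^+/2}$. In particular,
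\[
M_{jj}\ge\tau-\big(e^{f^+/2}-e^{-f^+/2}\big).
\]
With $x:=e^{-f/2}$, we obtain
\begin{align*}
\E(R-\epsilon_j)^2/\omega_j^2&=\tau^2+1-2\tau M_{jj}
\le1-\tau^2+2\tau\big(e^{f^+/2}-e^{-f^+/2}\big)\\
&=1-2x+e^{f^+}(2x-x^2)\le f-1+e^{f^+}\le e^{f+f^+}-1.
\end{align*}
Here we used $2x\ge2-f$ and $2x-x^2\le1$. Finally, $R-\epsilon_j$ is the linear combination of $X_1,\dots,X_p$ with coefficient vector $\beta_j^0-\beta_j(T;\Sigma_0)$.
\end{proof}

\begin{lemma}\label{l:pert}
Let $j\notin T$, $T^+=T\cup\{j\}$ and $G_j(T)\le\gamma$. If $(1-\kappa)\Sigma_{0,T^+}\preceq S_{T^+}\preceq(1+\kappa)\Sigma_{0,T^+}$ for some $\kappa\in[0,1)$, then
\[
\|\beta_j(T;S)-\beta_j^0\|_{\Sigma_0}\le\omega_j\Big(\sqrt{e^\gamma-1}+\frac{\kappa}{1-\kappa}\,e^{\gamma/2}\Big).
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l:pert}]
Let $\Delta:=\beta_j(T;S)-\beta_j(T;\Sigma_0)$ and $r:=e_j-\beta_j(T;\Sigma_0)$, where $e_j$ is the $j$-th unit vector. The normal equations give $\Delta^TS(r-\Delta)=0$ and $\Delta^T\Sigma_0r=0$. Hence
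\[
(1-\kappa)\|\Delta\|_{\Sigma_0}^2\le\Delta^TS\Delta=\Delta^T(S-\Sigma_0)r\le\kappa\|\Delta\|_{\Sigma_0}\|r\|_{\Sigma_0}.
\]
By \eqref{resvar} and $F\ge0$, we have $\|r\|_{\Sigma_0}\le\omega_je^{\gamma/2}$. The claim follows from Lemma \ref{l:stab} and the triangle inequality.
\end{proof}

\begin{lemma}\label{l:conc}
Let $\delta\le1/50$ and $W_T:=\Sigma_{0,T}^{-1/2}\hat\Sigma_T\Sigma_{0,T}^{-1/2}-I$. With probability at least $1-\alpha$,
\begin{align*}
\|W_T\|&\le5\delta/\sqrt s&&\text{for all }1\le|T|\le2s,\\
|\log\det\hat\Sigma_T-\log\det\Sigma_{0,T}|&\le3\delta&&\text{for all }|T|\le s.
\end{align*}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l:conc}]
Let $x:=2s\log(ep/s)+\log(4/\alpha)$, so that $x\ge2s$ and $x/n=\delta^2/s$. Fix $T$ with $|T|=k\le2s$. Then $I+W_T=Z^TZ/n$ for an $n\times k$ matrix $Z$ with independent standard normal entries. Each of the following two statements holds with probability at least $1-2e^{-x}$:
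\begin{itemize}
\item all singular values of $Z$ are within $\sqrt k+\sqrt{2x}$ of $\sqrt n$ \citep[Theorem II.13]{ds};
\item $|\mathrm{tr}(Z^TZ)-nk|\le2\sqrt{nkx}+2x$ \citep[Lemma 1]{lm}.
\end{itemize}
Every such $T$ is a union of two sets of size at most $s$, so there are at most $(ep/s)^{2s}$ of them. Both statements therefore hold for all $T$ with probability at least $1-\alpha$.

With $u:=(1+\sqrt2)\delta/\sqrt s\le0.05$, the first statement gives $\|W_T\|\le2u+u^2\le5\delta/\sqrt s$. Since $|\log(1+t)-t|\le t^2$ for $|t|\le1/2$, we get for $k\le s$ that
\[
|\log\det(I+W_T)|\le|\mathrm{tr}\,W_T|+k\|W_T\|^2\le2\delta+2\delta^2+25\delta^2\le3\delta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:upper}]
We work on the event of Lemma \ref{l:conc}. The first $s$ nodes of a causal ordering form an ancestral set. By Lemma \ref{l:stab}, $\min_{|T|=s}\log\det\Sigma_{0,T}=s\log\omega_0^2$, and consequently
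\[
|\log\hat\omega^2-\log\omega_0^2|\le3\delta/s .
\]
It follows that $|\Gamma_j(T;\hat\Sigma,\hat\omega)-G_j(T)|\le12\delta$ whenever $|T|<s$. If $s_j\le s$, the set $\an(j)$ is admissible and $G_j(\an(j))=0$. Hence $G_j(\hat T_j)\le24\delta$.

We apply Lemma \ref{l:pert} with $\gamma=24\delta\le0.48$ and $\kappa=5\delta\le0.1$. Here $e^\gamma-1\le31\delta$ and $\kappa e^{\gamma/2}/(1-\kappa)\le8\delta\le1.2\sqrt\delta$. This yields $\|\hat\beta_j-\beta_j^0\|_{\Sigma_0}\le7\omega_0\sqrt\delta$.

For every $\Delta$ with $\|\Delta\|_0\le2s$, Lemma \ref{l:conc} gives
\[
0.9\,\|\Delta\|_{\Sigma_0}^2\le\|X\Delta\|_2^2/n\le1.1\,\|\Delta\|_{\Sigma_0}^2 .
\]
As $\|\beta_j^0\|_0<s$ and $1.1\cdot49\,e^{0.06}<60$, we have $\beta_j^0\in\mathcal C_j$. Similarly, every $\beta\in\mathcal C_j$ satisfies $\|\beta-\hat\beta_j\|_{\Sigma_0}^2\le60\,e^{0.06}\omega_0^2\delta/0.9\le81\omega_0^2\delta$. Under Condition \ref{c:eig}, we have $\omega_0^2\le L$ and $\|\Delta\|_2^2\le L\|\Delta\|_{\Sigma_0}^2$, which gives the remaining claims.
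\end{proof}

\begin{proof}[Proof of Theorem \ref{t:pilot}]
The assumption on $\tilde\Sigma$ gives $|\log\det\tilde\Sigma_T-\log\det\Sigma_{0,T}|\le\lambda_0|T|$ for all $T$. Since $\det\Sigma_0=\omega_0^{2p}$, it also gives $|\log\tilde\omega^2-\log\omega_k^2|\le\lambda_0+\eta$ for all $k$. Thus
\[
|\Gamma_j(T;\tilde\Sigma,\tilde\omega)-G_j(T)|\le2\lambda(2|T|+1).
\]
Comparing $\tilde T_j$ with $\an(j)$, we find
\begin{align*}
G_j(\tilde T_j)&\le\Gamma_j(\tilde T_j;\tilde\Sigma,\tilde\omega)+4\lambda|\tilde T_j|+2\lambda\\
&\le\Gamma_j(\an(j);\tilde\Sigma,\tilde\omega)+4\lambda(s_j-1)+2\lambda\le8\lambda s_j .
\end{align*}
Apply Lemma \ref{l:pert} with $\gamma=8\lambda s_j\le1$ and $\kappa=e^\lambda-1$. Then $e^\gamma-1\le14\lambda s_j$. As $\lambda\le1/8$, also $\kappa e^{\gamma/2}/(1-\kappa)\le2.1\lambda\le\sqrt\lambda$. The result follows from $\sqrt{14}+1<5$.
\end{proof}

\subsection{Proofs for the lower bounds}

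We use the notation of Section \ref{s:constr}. In Lemmas \ref{l:basic}--\ref{l:lock} the locks of the emitting half may be open, so the graphs may have cycles.

\begin{lemma}\label{l:basic}
The graphs of $B^+$ and $B^-$ use at most $30mKN$ nodes. Every node has at most two parents, and at most three neighbours if $N=1$. If the graph is acyclic, then $s_j\le24mK$ for all $j$. Moreover, $\|B^\pm\|\le4b+2\sqrt Nw$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l:basic}]
There are $2m\{3+K(4+8N)\}\le30mKN$ nodes. The statements on parents and neighbours can be read off the construction.

The number of nodes outside the idle lanes is $2m(3+8K)\le22mK$. A node of an idle lane has no descendant outside that lane. Hence $s_j\le22mK+2\le24mK$.

For the last claim, we split the weight matrix into the edges of the lanes and all other edges. The first part has absolute column sums at most $2w$ and absolute row sums at most $2Nw$. The second part has at most two non-zero entries in each row and column, each of absolute value at most $2b$. The spectral norm of a matrix is at most the geometric mean of its largest absolute row sum and its largest absolute column sum.
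\end{proof}

\begin{lemma}[Reversibility]\label{l:rev}
For any settings in which all $2m$ locks are open,
\[
(I-B^+)(I-B^+)^T=(I-B^-)(I-B^-)^T .
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l:rev}]
For a weight matrix $B$, let
\[
q_B(x):=x^T(I-B)(I-B)^Tx-\|x\|_2^2=\sum_j\Big\{\Big(x_j-\sum_kB_{k,j}x_k\Big)^2-x_j^2\Big\}.
\]
Call an edge \emph{simple} if it is the only edge into its head. A simple edge $k\to j$ of weight $\gamma$ contributes $\gamma^2x_k^2-2\gamma x_kx_j$. Suppose we reverse a directed path from $k$ to $l$ whose edges all have weight $\gamma$ and are simple both before and after the reversal. By telescoping, the contribution of these edges changes by
\begin{equation}\label{path}
\gamma^2(x_l^2-x_k^2).
\end{equation}

We first compute the change in $q$ when one half passes from the absorbing to the emitting mode. Fix $i$ and write $c,g,h$ for the coordinates of $x$ at $c_i,g_i,h_i$. The edges among these three nodes change $q$ by
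\[
\{(g-\rho^2a_ic)^2-g^2\}+\{(h-wc+wa_ig)^2-h^2\}-\{(c-a_ig-wh)^2-c^2\}.
\]
The coefficients of $cg$, $ch$ and $gh$ vanish, the first because $\rho^2+w^2=1$. What remains is
\[
(\rho^4a_i^2+w^2)c^2-\rho^2a_i^2g^2-w^2h^2=b_i^2c^2-b_{i-1}^2g^2-w^2h^2 .
\]
By \eqref{path}, the edge between $c_{i-1}$ and $g_i$ changes $q$ by $b_{i-1}^2(g^2-x_{c_{i-1}}^2)$, and the path between $t_i$ and $h_i$ changes it by $w^2(h^2-x_{t_i}^2)$. The terms of all other nodes are unchanged. The total change is therefore
\begin{equation}\label{half}
\sum_{i=1}^m\big(b_i^2x_{c_i}^2-b_{i-1}^2x_{c_{i-1}}^2-w^2x_{t_i}^2\big)=b^2x_{c_m}^2-w^2\sum_{i=1}^mx_{t_i}^2 .
\end{equation}

The edges between the two halves are simple in both $B^+$ and $B^-$. Combining \eqref{path} and \eqref{half},
\begin{align*}
q_{B^-}(x)-q_{B^+}(x)={}&\Big(b^2x_1^2-w^2\sum_ix_{t_i}^2\Big)-\Big(b^2x_2^2-w^2\sum_ix_{t_i'}^2\Big)\\
&+b^2(x_2^2-x_1^2)+w^2\sum_i\big(x_{t_i}^2-x_{t_i'}^2\big)=0.\qedhere
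\end{align*}
\end{proof}

In the next three lemmas we assume that
\begin{equation}\label{standing}
N\le n^{1/8},\qquad nw^4\le\frac{\log(2N)}{6000},\qquad n\ge n_0,
\end{equation}
where $n_0$ is a universal constant. The first two inequalities give $w^4\le(\log n)/n$ for $n\ge2$. We may therefore choose $n_0$ so that \eqref{standing} implies
\begin{equation}\label{small}
2\sqrt Nw\le\frac14,\quad 2w^6\le\frac1{2n},\quad 24Nw^2\le\frac{n^{-1/3}}2,\quad 2w^3n^{2/3}\le\frac{(2N)^{-1/4}}2 .
\end{equation}
The last two bounds use $3/8>1/3$ and $1/12>1/32$. By Lemma \ref{l:basic}, we then have $\|B^\pm\|\le1/2$.

From now on $X_j\in\R^n$ is the $j$-th column of $X$, and $\varphi$ is the standard normal density on $\R^n$. Define
\[
f_B(X):=\prod_{j=1}^p\varphi\Big(X_j-\sum_kB_{k,j}X_k\Big).
\]
Let $\PP_B$ be the law of $n$ independent centered normal rows with covariance matrix $\Sigma_B:=\{(I-B)(I-B)^T\}^{-1}$. Then $f_B$ equals $|\det(I-B)|^{-n}$ times the density of $\PP_B$. For acyclic $B$ the determinant is one.

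For a given switch, denote the columns of $X$ at the inlets by $U_0,U_1$ and those at the outlets by $V_0,V_1$. We call the switch \emph{typical} if, for all $\mu,\nu\in\{0,1\}$,
\[
\|U_\mu\|_2^2\le5n,\qquad\|V_\nu\|_2^2\le5n,\qquad|U_\mu^TV_\nu|\le n^{2/3}.
\]

\begin{lemma}\label{l:typ}
Assume \eqref{standing} and let $B=B^+$. Then $\int f_B\le2$. Moreover, each switch is typical with $\PP_B$-probability at least $1-16\exp(-n^{1/3}/C_1)$, where $C_1$ is a universal constant.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l:typ}]
Let $B'$ be obtained from $B$ by deleting the edge $1\to2$. It is acyclic, so
\[
\det(I-B)=1-b\,\big((I-B')^{-1}\big)_{2,1}.
\]
The matrix entry on the right is the sum, over the directed paths from $2$ to $1$, of the products of their weights. Each such path uses exactly one edge $t_i'\to t_i$, and at most two paths use a given one. Each path has at least eight edges of weight $w$, and all weights are at most one in absolute value. By \eqref{mw} and \eqref{small},
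\[
|\det(I-B)-1|\le2mw^8\le2w^6\le1/(2n).
\]
Hence $\int f_B\le(1-1/(2n))^{-n}\le2$.

Let $J:=(I-B)^{-1}$. Then $\|J\|\le2$ and $\Sigma_B=J^TJ$, so all variances are at most $4$. From $J=I+JB$ and $JB=B+BJB$ we get
\[
\Sigma_B=I+B+B^T+BJB+(BJB)^T+(JB)^TJB .
\]
An inlet $u$ and an outlet $v$ of the same switch are not adjacent. The rows and columns of $B$ indexed by $u$ and $v$ have squared Euclidean norm at most $3Nw^2$. Therefore
\[
|(\Sigma_B)_{u,v}|\le(2+2+4)\cdot3Nw^2\le n^{-1/3}/2 .
\]
Each of the four squared norms and four inner products in the definition of a typical switch is a sum of $n$ independent products of two centered normal variables with variances at most $4$. By Bernstein's inequality, it deviates from its mean by more than $n^{2/3}/2$ with probability at most $2\exp(-n^{1/3}/C_1)$.
\end{proof}

Consider now a switch of the emitting half. Take the product of the factors of $f_B$ that are indexed by its lane nodes and its two outlets. Let $Q_\sigma$ be the average of this product over the $N^2$ settings with bit $\sigma$. It depends only on the columns belonging to the switch. Define
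\[
\theta:=\frac{\int|Q_0-Q_1|}{\int(Q_0+Q_1)}\in[0,1],
\]
where we integrate over the lane columns only. Thus $\theta$ is a function of $U_0,U_1,V_0,V_1$.

\begin{lemma}[One switch]\label{l:switch}
Assume \eqref{standing}. If the switch is typical, then $\theta\le(2N)^{-1/4}$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l:switch}]
Consider a lane with columns $Y,Z$, whose inlet and outlet have the fixed columns $U$ and $V$. If the lane is idle, its two factors form the probability density
\[
\ell(Y,Z):=\varphi(Y-wU)\,\varphi(Z-wY-wV).
\]
If it is active, its two factors and the factor of its outlet give
\[
\varphi(Y-wU)\,\varphi(Z-wY)\,\varphi(V-wZ)=\pi(U,V)\,\tilde\ell(Y,Z).
\]
Here $\pi(U,\cdot)$ is the density of $\mathcal N(w^3U,(1+w^2+w^4)I)$, and $\tilde\ell$ is a probability density. Expanding the squares shows that
\[
\frac{\tilde\ell}{\ell}=\frac{e^H}{\E_\ell\, e^H},\qquad H:=w^2\big(Y^TV-\|Z\|_2^2/2\big).
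\]

We first bound $D:=\mathrm{var}_\ell(\tilde\ell/\ell)$. Under $\ell$ we have $Y=wU+\xi$ and $Z=w^2U+wV+\zeta$, where $\xi\sim\mathcal N(0,I)$ and $\zeta\sim\mathcal N(0,(1+w^2)I)$ are jointly normal. Then $H-\E_\ell H=H_1+H_2$, with
\[
H_1:=w^2\{\xi^TV-\zeta^T(w^2U+wV)\},\qquad
H_2:=-\frac{w^2}2\big(\|\zeta\|_2^2-\E\|\zeta\|_2^2\big).
\]
For a typical switch, $H_1$ is centered normal with variance at most $20nw^4$. Thus $\E e^{4H_1}\le e^{160nw^4}$. The inequality $\E\exp\{-t(\chi_n^2-n)\}\le e^{nt^2}$, valid for $t\ge0$, gives $\E e^{4H_2}\le e^{8nw^4}$. By the inequalities of Jensen and Cauchy--Schwarz, and by \eqref{standing},
\[
1+D\le\E e^{2(H_1+H_2)}\le e^{84nw^4}\le(2N)^{1/64}.
\]
Since $t^{1/32}-1\le t/32$ for $t\ge1$, we conclude that $D\le(2N)^{1/2}/32$.

Among the $N$ lanes joining this inlet and outlet, let one be active, chosen uniformly. Their joint density, divided by the density with all $N$ lanes idle, is the average of the $N$ ratios $\tilde\ell/\ell$. Under the latter density these ratios are independent, with mean one and variance $D$. The $L^1$-distance between the two densities is therefore at most
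\[
\sqrt{D/N}\le(2N)^{-1/4}/4 .
\]

A setting has active lanes for two pairs of inlet and outlet, chosen independently. Consequently $Q_\sigma=\pi_\sigma\ell_\sigma$, where
\[
\pi_\sigma:=\pi(U_0,V_\sigma)\,\pi(U_1,V_{1\oplus\sigma})
\]
and $\ell_\sigma$ is a probability density of the lane columns with $\int|\ell_\sigma-\ell_*|\le(2N)^{-1/4}/2$. Here $\ell_*$ is the product of the idle densities of all $4N$ lanes, which does not depend on $\sigma$. By the triangle inequality,
\[
\theta\le\frac{(2N)^{-1/4}}2+\frac{|\pi_0-\pi_1|}{\pi_0+\pi_1}.
\]
Finally, $\log(\pi_0/\pi_1)=w^3(U_0-U_1)^T(V_0-V_1)/(1+w^2+w^4)$. The last fraction in the bound for $\theta$ equals $\tanh(|\log(\pi_0/\pi_1)|/2)$, which is at most $2w^3n^{2/3}$. The claim follows from \eqref{small}.
\end{proof}

\begin{lemma}[One lock]\label{l:lock}
Assume \eqref{standing}. Choose a lock of the right half and fix the settings of all other locks, those of the left half being open. Let $f^{\rm open}$ and $f^{\rm closed}$ be the averages of $f_{B^+}$ over the open and over the closed settings of the chosen lock. Then
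\[
\int|f^{\rm open}-f^{\rm closed}|\le4\big\{(2N)^{-K/4}+16K\exp(-n^{1/3}/C_1)\big\}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l:lock}]
Let $Q_{k,\sigma}$ and $\theta_k$ refer to the $k$-th switch of the lock. Let $\psi$ be the product of the factors of $f_{B^+}$ that are not indexed by lane nodes or outlets of this lock. No node indexing such a factor has a parent in a lane of the lock. Hence $\psi$ depends neither on the lane columns of the lock nor on its setting. The lock is open exactly when its bits have an even sum, so
\[
f^{\rm open}-f^{\rm closed}=2\psi\prod_{k=1}^K\frac{Q_{k,0}-Q_{k,1}}2,\qquad
\bar f:=\frac{f^{\rm open}+f^{\rm closed}}2=\psi\prod_{k=1}^K\frac{Q_{k,0}+Q_{k,1}}2 .
\]
Different switches have disjoint sets of lane columns. Integrating over these columns first, we obtain
\[
\int|f^{\rm open}-f^{\rm closed}|=2\int\bar f\,\prod_{k=1}^K\theta_k .
\]
The product is always at most one. By Lemma \ref{l:switch}, it is at most $(2N)^{-K/4}$ if all $K$ switches are typical. Since $\bar f$ is an average of functions $f_{B^+}$, Lemma \ref{l:typ} gives the result.
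\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lower}]
We choose
\[
N:=\big\lfloor\min\{p/s,\,n^{1/8}\}\big\rfloor,\qquad
K:=\Big\lceil\frac{8\log s}{\log(2N)}\Big\rceil,\qquad
m:=\Big\lfloor\frac s{30K}\Big\rfloor ,
\]
and we require $c_*\le1/16$. Note that $K\le12\log s+1$ and $n\ge s^{1/A}$. By taking $s_0\ge4$ large, we may therefore assume that $n\ge n_0$, that $m\ge s/(60K)$, and that
\begin{equation}\label{tail}
16K\exp(-n^{1/3}/C_1)\le s^{-2}.
\end{equation}

We first verify \eqref{standing}. As $2N\le ep$, we have $K\le9\log(ep)/\log(2N)$. As $2N\ge2$ and $2N\ge(p/s)^{1/(8A)}$, we have $\log(ep/s)\le10A\log(2N)$. By \eqref{mw} and $b\le c_*\underline r_n$,
\[
w^2\le\frac{120Kb^2}s\le\frac{1080\,c_*^2\log^{3/2}(ep/s)}{\sqrt n\,\log(2N)}
\le1080\,(10A)^{3/2}c_*^2\sqrt{\frac{\log(2N)}n}.
\]
Thus \eqref{standing} holds if $c_*$ is small enough.

Next we check that the priors are supported on $\mathcal G_2$. The graphs in their supports are acyclic. By Lemma \ref{l:basic}, they use at most $30mKN\le sN\le p$ nodes, have at most two parents per node, and satisfy $s_j\le s$. If $s=p$, then $N=1$ and the maximum degree is three. For $c_*$ small and $s_0$ large,
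\[
\|B^\pm\|\le4c_*+2n^{-3/16}(\log n)^{1/4}\le1-L^{-1/2}.
\]
The singular values of $I-B^\pm$ then lie in $[L^{-1/2},L^{1/2}]$, which gives Condition \ref{c:eig}. Statement (i) holds by construction.

For (ii), let $f_i^\pm$, $i=0,\dots,m$, be the average of $f_{B^\pm}$ over all settings in which the first $i$ locks of the emitting half are closed and all other locks are open. Then $f_m^\pm$ is the marginal density of $X$ under $\Pi^\pm$. The function $f_B$ depends on $B$ only through $(I-B)(I-B)^T$, so Lemma \ref{l:rev} gives $f_0^+=f_0^-$.

Our choice of $K$ ensures that $(2N)^{-K/4}\le s^{-2}$. Averaging Lemma \ref{l:lock} over the settings of the other locks and using \eqref{tail}, we get $\int|f_i^+-f_{i-1}^+|\le8/s^2$. The same bound holds for $f_i^-$, by the symmetry between the two halves. Hence
\[
\int|f_m^+-f_m^-|\le\frac{16m}{s^2}\le\frac1s .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
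Apply Theorem \ref{t:lower} with $b=c_*\min\{1,\underline r_n\}$. Suppose that an estimator $\hat\beta$ has error less than $b/2$ with probability at least $0.9$ throughout $\mathcal G_2$. The event $\{\hat\beta>b/2\}$ then has probability at least $0.9$ under $\Pi^+$ and at most $0.1$ under $\Pi^-$. This contradicts (ii) and proves the lower bound.

For the upper bound, Condition \ref{c:eig} gives $\|\beta_2^0\|_2^2\le L\|\beta_2^0\|_{\Sigma_0}^2\le L^2$. So the zero estimator has error at most $L$, which is enough if $r_n\ge1/12$. If $r_n<1/12$, take $\alpha=0.1$. Then $\delta\le\sqrt6\,r_n^2\le1/50$, and Theorem \ref{t:upper} gives an error of at most $7L\sqrt\delta\le12Lr_n$ with probability at least $0.9$.

The last statement holds because $s\le p^{1-\varepsilon}$ implies $\log(ep/s)\ge\varepsilon\log(ep)$.
\end{proof}

\begin{proof}[Proof of Corollaries \ref{c:length} and \ref{c:three}]
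For Corollary \ref{c:length}, take $b=c_*\min\{1,\underline r_n\}$. Under $\Pi^+$, the interval contains both $0$ and $b$ with probability at least $1-2\alpha-1/s\ge1/4$. Its expected length under $\Pi^+$ is thus at least $b/4$.

For Corollary \ref{c:three}, let $n':=\lfloor c_*^4p^2/(b^4\log^2(ep))\rfloor$. Since $b\le c_*$, we have $n'\ge p$, after enlarging $s_0$ if necessary. With $s=p$ we also have $b\le c_*\min\{1,\underline r_{n'}\}$. Theorem \ref{t:lower} thus applies with sample size $n'$. Keeping only $n\le n'$ of the observations cannot increase the total variation distance.
\end{proof}

\end{document}
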